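# A Short Convergence Proof for the Predictive Coding Machine, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive coding machine (PCM) of Li, Liu, and Fu trains an encoder by fitting it to the iterates of accelerated proximal gradient (APG). Their main theorem asserts that the weights are bounded and accumulate only at critical points. The algorithm has two readings, according to where the APG step is taken. If the step is taken at the extrapolated point and every fit passes the stated accuracy test, we prove the theorem with its original constants. The proof applies one elementary inequality at three points, and it yields global minimality. If the step is taken at the encoder output, we show that the theorem is false even when every test is passed, and that the same proof repairs it under a shrinking tolerance. Passing the test cannot be dropped from the first reading. Thus the unqualified statement has no proof, and our result is a corrected form of it.

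## Introduction

Sparse and low-rank codes are usually computed by iterative methods such as APG (Beck and Teboulle 2009), which must be rerun for each input. Learned encoders avoid this cost by predicting the code in one pass (Gregor and LeCun 2010). Li, Liu, and Fu (2018) train such an encoder by gradient descent guided by APG (GDgAPG): an APG step proposes a target, and an inner loop of gradient descent (GD) fits the encoder to it. Their Theorem 1 is the convergence guarantee for this method. A proof of it faces three obstacles.

First, the argument outlined in their paper rests on sufficient descent of the objective, but APG is not a descent method. The usual remedy adds a kinetic term to the objective (Chambolle and Dossal 2015; Wen, Chen, and Pong 2017). Lemma 3.1 of the latter paper is the closest precedent for our proof. It treats exact steps and has no encoder.

Second, momentum amplifies errors (Schmidt, Le Roux, and Bach 2011; Devolder, Glineur, and Nesterov 2014). Convergence is known under relative errors in the proximal subproblem (Bello-Cruz, Gonçalves, and Krislock 2020) and, in continuous time, under decaying relative errors in the gradient (Şahan and Antsaklis 2026). GDgAPG instead allows a constant relative error in the extrapolated point.

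Third, the encoder may fail to reach its target. Related methods without momentum therefore make their guarantees depend on the accuracy of the fit (Lavington et al. 2023; D'Orazio et al. 2025).

In this paper, we determine under which readings the theorem holds and give a short proof. The contributions are as follows.

- We prove boundedness and global minimality from a single proximal inequality. The proof needs no derivative of the encoder, no subdifferential chain rule and no convergence rate for APG.
- We give two counterexamples showing that the statement must be qualified. Both use the prescribed inner step size.

The original proof is in a supplement that was not available to us, so we can compare only with the outline in the published text. We know of no other proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The symbol $\partial$ may be read as the Fréchet or the limiting subdifferential. The proximal map is $\operatorname{prox}_{\alpha g}(x)=\arg\min_u\{g(u)+\|u-x\|^2/(2\alpha)\}$.

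## Predictive Coding Machine (PCM)

This section first recalls the problem, then describes the algorithm, and finally states the convergence theorem. All proofs are in the supplementary materials at the end of the paper.

### Problem formulation

Let $f:\mathbb R^p\to\mathbb R$ be convex with $L_f$-Lipschitz gradient, let $g$ be proper, convex and lower semicontinuous, and put $F=f+g$. For an encoder $d_e:\mathbb R^n\to\mathbb R^p$, PCM is the problem

$$\min_\theta\ \mathcal F(\theta):=F(d_e(\theta)).\tag{1}$$

The parameters of GDgAPG require a Lipschitz constant $L_F$ of $F$. The source uses the same wording for Lipschitz constants of gradients. Under either meaning, $F$ is finite and, for some $K$,

$$F(z+h)+F(z-h)-2F(z)\le K(\|h\|+\|h\|^2)\qquad\text{for all }z,h.\tag{2}$$

We assume only this consequence. It also holds whenever $g$ is Lipschitz, so it covers least squares with an $\ell_1$ or nuclear norm penalty. Being finite and convex, $F$ is continuous.

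### GD guided by APG (GDgAPG)

Fix $0<\alpha<1/L_f$ and put $\delta=1-\alpha L_f\in(0,1]$. Write $x_m=d_e(\theta_m)$. We use the standard APG initialization $z_1=\tilde x_1=x_1$, $\beta_1=1$, and set

$$\beta_{m+1}=\frac{1+\sqrt{1+4\beta_m^2}}2,\qquad \gamma_m=\frac{\beta_m-1}{\beta_{m+1}}\in[0,1).$$

Iteration $m$ has two steps.

- **Step 1.** From a base point $q_m$, compute

$$z_{m+1}=\operatorname{prox}_{\alpha g}\big(q_m-\alpha\nabla f(q_m)\big),\tag{3}$$

$$\tilde x_{m+1}=z_{m+1}+\gamma_m(z_{m+1}-z_m).\tag{4}$$

- **Step 2.** Put $s_m=z_{m+1}-\tilde x_m$ and $D_m=x_m-\tilde x_{m+1}$. Starting at $\theta_m$, apply GD to $\|d_e(\theta)-\tilde x_{m+1}\|^2$ to obtain $\theta_{m+1}$. The iteration budget and step size are

$$t_m=\frac1{(\omega\|s_m\|^2)^2},\qquad \eta_m=\omega\|s_m\|^2\sqrt{\frac{2\|D_m\|}{L_d\rho^2}}.\tag{5}$$

Here $L_d$ is a Lipschitz constant for the encoder, and $\|\nabla d_e\|<\rho$. With $e_m=x_m-\tilde x_m$, the stopping test of the inner loop is

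$$\|e_{m+1}\|^2<\omega\|s_m\|^2,\tag{6}$$

where

$$0<\omega<\frac{\sqrt\delta}{\sqrt{\alpha L_F}+\sqrt\delta}.\tag{7}$$

Equation (7) of the source writes the base point as an unindexed $\mathbf x$, which leaves two readings. The **tracking variant** has $q_m=\tilde x_m$. This is the usual APG recursion, and it makes $s_m$ the proximal residual. The **feedback variant** has $q_m=x_m$. It is suggested by the descent inequality on which the source's outline relies, namely

$$F(x_{m+1})\le F(x_m)-\kappa\|z_{m+1}-x_m\|^2,\qquad\kappa>0.\tag{8}$$

We treat both variants.

### Convergence Guarantee

Theorem 1 of Li, Liu, and Fu (2018) makes the following assertion.

**Claim.** *Let $f,g$ be as above, let $d_e$ have a Lipschitz gradient, and let $\mathcal F$ be coercive. Then $\{\theta_m\}$ and $\{x_m\}$ are bounded, and $0\in\partial\mathcal F(\hat\theta)$ at every accumulation point $\hat\theta$ of $\{\theta_m\}$.*

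Its truth depends on the variant and on how the inner loops end.

| | Every loop passes test (6) | Loops may stop at the budget |
|---|---|---|
| Tracking | True (Theorem 1(a)) | False (Proposition 2) |
| Feedback | False (Proposition 1); repaired in Theorem 1(b) | False (Proposition 1) |

**Theorem 1.** *Let $f,g$ be as above, let $d_e$ be continuous, and let $\mathcal F$ be coercive. Suppose that (3) and (4) hold and that the weights, however they are computed, satisfy*

$$\|e_{m+1}\|^2\le\omega_m\|s_m\|^2\qquad(m\ge1),\tag{9}$$

*where either*

*(a) $q_m=\tilde x_m$ and $\omega_m\le1$ for all $m$, or*

*(b) $q_m=x_m$ and $\omega_m\le\delta(1-\gamma_m)/8$ for all $m$.*

*Then $\{\theta_m\}$ and $\{x_m\}$ are bounded. For every accumulation point $\hat\theta$ of $\{\theta_m\}$, the code $d_e(\hat\theta)$ minimizes $F$. In particular, $\hat\theta$ minimizes $\mathcal F$ and $0\in\partial\mathcal F(\hat\theta)$.*

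**Remark 1.** Part (a) covers every $\omega$ allowed by (7). As in the Claim, coercivity is assumed only for $\mathcal F$. We do not assume that $F$ has a minimizer or is bounded below.

**Remark 2.** The proof uses only $0\le\gamma_m<1$. For the APG coefficients, the tolerance in (b) is of order $1/m$. If the momentum is capped at some $\bar\gamma<1$, the constant tolerance $\delta(1-\bar\gamma)/8$ suffices.

**Remark 3.** One could instead take (8) as an extra hypothesis on the feedback variant. Then $\mathcal F(\theta_m)$ is nonincreasing and bounded below, so $z_{m+1}-x_m\to0$, and the last step of our proof gives the conclusion. Proposition 1 shows that (8) does not follow from (6) and (7).

**Remark 4.** Condition (9) is a real requirement on the encoder. By the theorem, it can hold at every iteration only if the encoder can represent an exact minimizer of $F$.

## Counterexamples

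Both examples satisfy all hypotheses of the Claim. In both, $F$, $\nabla F$, $d_e$ and $\nabla d_e$ are globally Lipschitz, so the meaning of $L_F$ and $L_d$ does not matter. The encoders are smooth maps built for the purpose, and the examples say nothing about the typical behavior of a particular architecture.

### Divergence under Feedback

**Proposition 1.** *For every sufficiently small $\omega>0$, there is an instance with $n=p=3$ and $\alpha=1$, satisfying (7), on which the feedback variant started at $\theta_1=0$ behaves as follows. Every budget satisfies $t_m\ge1$, every inner loop passes (6) after its first step, and $\|\theta_m\|,\|x_m\|\to\infty$.*

The permitted errors push the outputs along a logarithmic spiral, suggested by the differential equation for APG of Su, Boyd, and Candès (2016). D'Orazio et al. (2025) earlier used rotation to defeat a relative fitting test, for variational inequalities without momentum.

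### Stopping at the Budget

**Proposition 2.** *There is an instance with $n=1$ and $p=2$ for which the following holds for all sufficiently small $\omega>0$ and all $\theta_1\in[-1/4,1/4]$. In the tracking variant every budget is finite, and the weights stay in $[-1/2,1/2]$ wherever the inner loops are stopped. This interval contains no critical point of $\mathcal F$.*

## Conclusion

When the encoder tracks APG and passes its accuracy tests, the PCM convergence theorem follows from one proximal inequality, and the accumulation points are global minimizers. When the encoder output is fed back into APG, the published tolerance permits divergence, while a suitable tolerance of order $1/m$ restores the theorem. We have not addressed the source's separate rate estimate or its remark on nonconvex $f$ and $g$.

## Supplementary Materials

### Proof of Theorem 1

We use the following form of Lemma 2.3 of Beck and Teboulle (2009). For every $u$,

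$$2\alpha F(z_{m+1})+\|z_{m+1}-u\|^2+\delta\|z_{m+1}-q_m\|^2\le2\alpha F(u)+\|q_m-u\|^2.\tag{10}$$

To check it, drop the indices. By (3), $(q-z)/\alpha-\nabla f(q)$ is a subgradient of $g$ at $z$. This, and the smoothness and convexity of $f$, give

$$\begin{aligned}g(z)&\le g(u)+\langle (q-z)/\alpha-\nabla f(q),\,z-u\rangle,\\ f(z)&\le f(u)+\langle\nabla f(q),\,z-u\rangle+\tfrac{L_f}2\|z-q\|^2.\end{aligned}$$

Add these and use $2\langle q-z,z-u\rangle=\|q-u\|^2-\|q-z\|^2-\|z-u\|^2$.

**Step 1: take $u=z_m$.** Set $z_0=z_1$, $s_0=0$ and $\gamma_0=0$. Put $v_m=z_m-z_{m-1}$ and $b_m=q_m-\tilde x_m$. Since $b_m=0$ in case (a) and $b_m=e_m$ in case (b), both cases give $\|b_m\|^2\le\delta(1-\gamma_{m-1})\|s_{m-1}\|^2/8$. By convexity of the squared norm,

$$\|q_m-z_m\|^2=\|\gamma_{m-1}v_m+b_m\|^2\le\gamma_{m-1}\|v_m\|^2+\frac{\|b_m\|^2}{1-\gamma_{m-1}}\le\|v_m\|^2+\tfrac\delta8\|s_{m-1}\|^2,$$

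$$\|z_{m+1}-q_m\|^2=\|s_m-b_m\|^2\ge\tfrac12\|s_m\|^2-\|b_m\|^2\ge\tfrac12\|s_m\|^2-\tfrac18\|s_{m-1}\|^2.$$

With $E_m=2\alpha F(z_m)+\|v_m\|^2$, inequality (10) therefore gives $E_{m+1}+\frac\delta2\|s_m\|^2\le E_m+\frac\delta4\|s_{m-1}\|^2$. Summing, and writing $S_m=\sum_{k\le m}\|s_k\|^2$, we obtain

$$\|v_{m+1}\|^2+\tfrac\delta4S_m\le2\alpha\big(F(z_1)-F(z_{m+1})\big).\tag{11}$$

**Step 2: take $u=2z_{m+1}-x_m$.** Put $\varepsilon_m=\|s_m\|+\|s_{m-1}\|$. Since $\|e_m\|\le\|s_{m-1}\|$,

$$\|x_m-z_{m+1}\|\le\varepsilon_m,\qquad\|q_m-z_{m+1}\|\le\varepsilon_m.\tag{12}$$

Thus $\|q_m-u\|\le2\varepsilon_m$, and (10) gives $F(z_{m+1})-F(u)\le2\varepsilon_m^2/\alpha$. Adding (2) with $z=z_{m+1}$ and $h=x_m-z_{m+1}$ yields

$$\mathcal F(\theta_m)\le F(z_{m+1})+(K+2/\alpha)(\varepsilon_m+\varepsilon_m^2).\tag{13}$$

**Step 3: $S_m$ is bounded.** If $F$ is bounded below, as in sparse and low-rank coding, this is immediate from (11).

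In general, $\mathcal F$ is bounded below because it is continuous and coercive. Since $\varepsilon_m^2\le2(S_m-S_{m-2})$ for $m\ge2$, inequalities (11) and (13) give $S_m\le C(1+S_m-S_{m-2})$ for some $C>1$. Equivalently,

$$S_m-C\ge\frac C{C-1}\,(S_{m-2}-C).$$

So $S_m$ either stays at most $C$ or grows exponentially. To exclude the latter, let $V_m=\max_{k\le m}\|v_{k+1}\|$. A subgradient of $F$ at $z_1$ bounds the right side of (11), at every index up to $m$, by $cmV_m$ with $c$ fixed. Hence $V_m\le cm$, and then $\delta S_m/4\le c^2m^2$.

**Step 4: take $u$ arbitrary.** By Step 3, $\varepsilon_m\to0$. By (11) and (13), $\mathcal F(\theta_m)\le F(z_1)+o(1)$. Coercivity bounds $\{\theta_m\}$, and continuity of $d_e$ bounds $\{x_m\}$.

Let $\theta_m\to\hat\theta$ along a subsequence. By (12), $x_m$, $q_m$ and $z_{m+1}$ all tend to $\hat x=d_e(\hat\theta)$ along it. Passing to the limit in (10) gives $F(\hat x)\le F(u)$ for every $u$. Taking $u=d_e(\theta)$ shows that $\hat\theta$ minimizes $\mathcal F$, and so $0\in\partial\mathcal F(\hat\theta)$. ∎

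### Proof of Proposition 1

We choose the outputs first and then build an encoder that produces them.

**The objective.** Fix a smooth function $\varphi$ on $\mathbb R^3$ that equals $1$ near $0$ and is supported in the open unit ball. Choose $\rho=L_d>1$ larger than the supremum of the norms of the first and second derivatives of $u\mapsto u+\varphi(u)Bu$, over all $u$ and all matrices $B$ with $\|B\|\le2$. Let $\omega$ be so small that $\nu:=1/(2\sqrt\omega)\ge8\rho^3$.

Define the Huber function

$$H_\mu(x)=\begin{cases}\|x\|^2/4,&\|x\|\le2\mu,\\ \mu\|x\|-\mu^2,&\|x\|\ge2\mu.\end{cases}$$

It is convex, coercive and $\mu$-Lipschitz, and its gradient is $\frac12$-Lipschitz. On $\mathbb R^3=\mathbb C\times\mathbb R$, take $g=0$ and $f(\zeta,\xi)=H_\mu(\zeta)+H_\nu(\xi)$, with $\mu\in(0,1]$ chosen below. We may use $\alpha=1$, $L_f=1/2$ and, in either meaning, $L_F=2\nu$. Condition (7) becomes $1/(4\nu^2)<1/(1+2\sqrt\nu)$, which holds.

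Any sequence $x_m=(\zeta_m,\xi_m)$ determines $z_m,\tilde x_m,s_m,e_m,D_m,\eta_m$ through (3)–(5) with $q_m=x_m$. Equations (3) and (4) act separately on the two components. A superscript $\zeta$ denotes the complex component.

**The complex component.** For $\tau>0$, set

$$\zeta_m=\mu(2+m^2/\tau^2)\,m^{i\tau},\qquad P(r)=(1+r^2/\tau^2)\,r^{i\tau}.$$

Since $|\zeta_m|>2\mu$, we have $z^\zeta_{m+1}=\zeta_m-\mu m^{i\tau}=\mu P(m)$. For $m\ge3$, it follows that

$$s^\zeta_m/\mu=\big[P(m)-2P(m-1)+P(m-2)\big]+(1-\gamma_{m-1})\big[P(m-1)-P(m-2)\big].$$

By Taylor's formula, the brackets are asymptotic to $\tau^{-2}(2+i\tau)(1+i\tau)m^{i\tau}$ and $\tau^{-2}(2+i\tau)m^{1+i\tau}$, respectively. Also $\beta_{m+1}-\beta_m\to1/2$, so $m(1-\gamma_{m-1})\to3$. Using $e^\zeta_m=s^\zeta_m+\mu m^{i\tau}$, we obtain

$$\frac{s^\zeta_m}{\mu m^{i\tau}}\to\frac{(2+i\tau)(4+i\tau)}{\tau^2}=a-1,\qquad \frac{e^\zeta_m}{\mu m^{i\tau}}\to a,\qquad a:=\frac{8+6i\tau}{\tau^2}.$$

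Fix $\tau$ so large that $|a|^2<\omega|a-1|^2$. The sequences $s^\zeta_m$ and $e^\zeta_m$ are bounded and proportional to $\mu$. Fix $\mu$ so small that $|s^\zeta_m|,|e^\zeta_m|<1/2$ for all $m$.

The differences $|\zeta_{m+1}|-|\zeta_m|$ tend to infinity, and hence so does $|D^\zeta_m|$. There is therefore an $N$ such that, for all $m\ge N$,

$$|e^\zeta_{m+1}|^2<\omega|s^\zeta_m|^2,\qquad \omega|s^\zeta_m|^2\sqrt{2|D^\zeta_m|/\rho^3}\ge1,\qquad|\zeta_{m+1}|\ge|\zeta_m|+2.\tag{14}$$

**The real component.** This component makes the first $N$ tests pass. Let $\xi_m$ be the extrapolated points of exact APG for $H_\nu$, started at $\xi_1$. The real component of $e_m$ is then $0$, and that of $s_m$ is $-H_\nu'(\xi_m)\in[-\nu,\nu]$.

As long as $\xi_m\ge2\nu$, each gradient step equals $-\nu$ and, by induction, each momentum term is nonpositive. Thus $\xi_{m+1}\le\xi_m-\nu$, with increments that do not depend on $\xi_1$. Choose $\xi_1$ so large that this persists for all $m\le N$. For these $m$, we have $\|s_m\|\ge\nu$ and $\|D_m\|\ge\nu$.

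Since $\omega\nu^2=1/4$, the full sequence has four properties.

1. *Test (6) always holds.* For $m\le N$, we have $\|e_{m+1}\|^2<1/4\le\omega\|s_m\|^2$. For larger $m$, use (14).
2. *Always $\eta_m\ge1$.* For $m\le N$, we have $\eta_m\ge\frac14\sqrt{2\nu/\rho^3}\ge1$. For larger $m$, use (14).
3. *Always $t_m\ge1$.* Indeed, $\omega\|s_m\|^2\le\omega(\nu^2+1/4)\le1$.
4. *$\|x_k-x_m\|\ge2$ whenever $k>m$.* Use the real component if $k\le N$, and (14) with the monotonicity of $|\zeta_m|$ otherwise.

**The encoder.** Put $\theta_m=x_m-x_1$ and, viewing vectors in $\mathbb R^3$,

$$J_m=\frac{D_m(x_m-x_{m+1})^\top}{2\eta_m\|D_m\|^2}.$$

By property 4, $\|D_m\|\ge\|x_m-x_{m+1}\|-\frac12\ge\frac12\|x_m-x_{m+1}\|$. With property 2, this gives $\|J_m\|\le1$. Define

$$d_e(\theta)=x_1+\theta+\sum_{m\ge1}\varphi(\theta-\theta_m)(J_m-I)(\theta-\theta_m).$$

The summands are supported in disjoint open unit balls. Hence $d_e$ is smooth, its first two derivatives have norm less than $\rho=L_d$, and it has value $x_m$ and Jacobian $J_m$ at $\theta_m$. The map $d_e(\theta)-\theta$ is bounded, so $\mathcal F$ is coercive. That map is also nonconstant, since $J_m$ has rank one, so $d_e$ has a nonconvex component.

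The first inner step from $\theta_m$ lands at

$$\theta_m-2\eta_mJ_m^\top D_m=\theta_m+x_{m+1}-x_m=\theta_{m+1}.$$

By properties 1 and 3, this step is within budget and passes the test. By induction, the feedback variant generates exactly these sequences. Since $|\zeta_m|\to\infty$, both $\|x_m\|$ and $\|\theta_m\|$ tend to infinity. ∎

### Proof of Proposition 2

Take $f(x)=H_2(x^{(1)})$, $g=0$, $\alpha=1/\pi$ and $d_e(\theta)=(1+\theta,\sigma(\theta))$. Here $\sigma$ is smooth, compactly supported, and equal to $10\theta$ on $[-1,1]$. Then $\mathcal F(\theta)=H_2(1+\theta)$ is coercive, and its only critical point is $-1$.

In the tracking variant $b_m=0$, so (11) holds whatever the fitting errors are. Thus $F(z_m)\le F(z_1)$, which gives $|z_m^{(1)}|\le5/4$. By (4), $\tilde x_m=(\xi_m,10\theta_1)$ with $|\xi_m|\le15/4$.

All gradients are therefore evaluated in the quadratic part of $H_2$. It follows that $\xi_m/(1+\theta_1)$ is a polynomial in $\alpha$ with algebraic coefficients and constant term $1$. Since $\alpha$ is transcendental, $\|s_m\|=\alpha|\xi_m|/2\ne0$, and so $t_m$ is finite.

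On $[-1,1]$, the inner loss equals $101(\theta-\theta_m^*)^2$ plus a constant, where

$$\theta_m^*=\frac{\xi_{m+1}-1+100\theta_1}{101}\in[-1/2,1/2].$$

Suppose $|\theta_m|\le1/2$. Then $\|s_m\|$ and $\|D_m\|$ are bounded by absolute constants, so (5) gives $\eta_m\le1/202$ for all $\omega$ below a threshold independent of $m$ and $\theta_1$. Each inner step then replaces $\theta$ by a convex combination of $\theta$ and $\theta_m^*$. Hence $|\theta_{m+1}|\le1/2$, and induction completes the proof. ∎
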